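\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\field}{\mathbb{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\twobytwo}[4]{\begin{bmatrix} #1 & #2 \\ #3 & #4 \end{bmatrix}}
\newcommand{\twobyone}[2]{\begin{bmatrix} #1 \\ #2 \end{bmatrix}}
\newcommand{\onebytwo}[2]{\begin{bmatrix} #1 & #2 \end{bmatrix}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\title{A Square-Root Law for Minimal Numerical Rank Completions\\ of Overlapping Blocks}
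\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The corner of a block triangular matrix can be chosen to minimize the ranks of all its overlapping Hankel blocks at once. We determine what remains of this fact when rank is replaced by numerical rank. At tolerance $100\sqrt{\eps M}$, one choice of the corner does as well on every block as any choice does on that block at tolerance $\eps$. Here $M$ bounds the first block column and the last block row. The bound does not depend on the number or sizes of the blocks and needs no gap in the singular values. The square root cannot be improved, and a tolerance proportional to $\eps$ costs exactly a factor of two in rank in the worst case.
\end{abstract}

\noindent\textbf{Keywords:} Matrix Completion, Numerical Rank, Semiseparable Matrices, Hankel-Norm Approximation

\noindent\textbf{AMS Subject Classifications:} 15A83, 47A57, 65F55

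\section{Introduction}

Consider a real or complex block triangular array with an unknown corner,
\begin{equation}\label{eq:array}
  \begin{bmatrix}
    A_{11} \\
    A_{21} & A_{22} \\
    \vdots & \vdots & \ddots \\
    X & A_{n2} & \cdots & A_{nn}
  \end{bmatrix},
\end{equation}
together with its overlapping \emph{Hankel blocks}
\begin{equation}\label{eq:blocks}
  H_k(X) = \left[\begin{array}{c|ccc}
    A_{k1} & A_{k2} & \cdots & A_{kk} \\
    \vdots & \vdots & & \vdots \\
    A_{(n-1)1} & A_{(n-1)2} & \cdots & A_{(n-1)k} \\ \hline
    X & A_{n2} & \cdots & A_{nk}
  \end{array}\right] =: \twobytwo{B_k}{C_k}{X}{D_k}, \qquad k=1,\ldots,n.
\end{equation}
Epperly, Govindarajan, and Chandrasekaran \cite{EGC21} proved that a single $X$ minimizes the ranks of all $n$ blocks. They also cautioned that the problem is numerically unstable, because its solution set depends on which small singular values are declared to be zero. Yet the ranks in the intended applications are numerical ranks. Write $\rank_\eps H$ for the number of singular values of $H$ that exceed $\eps$. Can one $X$ minimize the numerical ranks of all the blocks, and by how much must the tolerance be relaxed? Our main theorem determines the answer up to an absolute constant.

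\begin{theorem}\label{thm:main}
  Let $0<\eps\le M$, and suppose that $\|B_1\|\le M$ and $\|D_n\|\le M$. There is an $X$ such that
  \begin{equation*}
    \rank_{100\sqrt{\eps M}} H_k(X) \le \min_Y \rank_\eps H_k(Y) \qquad\text{for every } k=1,\ldots,n.
  \end{equation*}
  Already for $n=4$ and scalar blocks, the statement is false if $100$ is replaced by a constant smaller than $1$.
\end{theorem}

In the worst case, then, simultaneous minimization costs half of the correct digits. This loss does not grow with the number of blocks, their sizes, or their ranks. The singular values may cluster around the tolerance in any way, and the competitor $Y$ may depend on $k$ and be arbitrarily large. We construct $X$ explicitly.

Two further results complete the picture. If all corners are restricted to have norm at most $K$, the optimal tolerance is $(1+o(1))\sqrt{\eps K}$ as $\eps/K\to0$ (Theorem~\ref{thm:bounded}). Allowing larger ranks helps little: the square root persists for every inflation factor below $3/2$, and a tolerance $O(\eps)$ requires the factor $2$ that is already achieved by $X=0$ (Theorem~\ref{thm:lower}).

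\paragraph{Related work.} For one block, the least exact rank is
\begin{equation}\label{eq:exact}
  \rank\onebytwo{B_k}{C_k}+\rank\twobyone{C_k}{D_k}-\rank C_k
\end{equation}
by the work of Kaashoek and Woerdeman \cite{KW88,Woe89}. Two constructions attaining \eqref{eq:exact} for all $k$ are given in \cite{CEG19,EGC21}. Both rest on exact linear dependencies. The least norm of one block was found by Parrott \cite{Par78} and by Davis, Kahan, and Weinberger \cite{DKW82}. Gohberg, Rodman, Shalom, and Woerdeman \cite{GRSW93} found the infimum of each singular value over the completions of one block triangular partial matrix. For general patterns of missing entries, approximate low-rank completion is computationally hard \cite{CH25}.

A second line of work treats all the Hankel blocks together when none of their entries is missing. It includes Arveson's distance formula \cite{Arv75} and the Hankel-norm approximation theorem of Dewilde and van der Veen \cite{DV93}, which is the time-varying form of a theorem of Adamjan, Arov, and Kre\u{\i}n \cite{AAK71}. Our Lemma~\ref{lem:contraction} is a weighted version of the theorem in \cite{DV93}. We prove it by the method of nested semidefinite subspaces, which is due to Ball and Helton \cite{BH83} and was applied to triangular matrices by Ball and Gohberg \cite{BG85}. Structured perturbations that lower the rank of a single matrix were studied by Demmel \cite{Dem87}. These tools handle perturbations of bounded norm. The main new step here is a change of variable that makes the unknown corner bounded for all $n$ blocks at once, with constants independent of $n$. We know of no earlier bound for the simultaneous problem with numerical ranks.

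\paragraph{Motivation and potential applications.} The ranks of the Hankel blocks are the state dimensions of the sequentially semiseparable (SSS) representation \cite{CDG05}. The cycle semiseparable (CSS) representation of \cite{CEG19} stores a correction to the corner separately, so the corner of its SSS part is free. To compress a matrix in this format to a given accuracy, one has to solve the problem above. Theorem~\ref{thm:main} yields one approximation whose Hankel ranks are all as small as those of any $\eps$-accurate competitor (Corollary~\ref{cor:css}).

The numerical optimum can be well below \eqref{eq:exact}. For example,
\begin{equation}\label{eq:border}
  \twobytwo{M}{0}{x}{M}
\end{equation}
has rank two for every $x$, but its $\eps$-rank is at most one when $|x|\ge M^2/\eps$. So Theorem~\ref{thm:main} gives new information even for exact data and $\eps\to0$.

Since blocks may be empty, the theorem applies to any chain of submatrices containing $X$ whose row sets decrease and whose column sets increase. The Hankel blocks of a tree quasi-separable matrix \cite{GCD24} that contain a given off-diagonal block form such a chain.

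\paragraph{Outline.} Section~\ref{sec:bounded} treats corners of bounded norm and introduces our basic tool. Section~\ref{sec:general} removes the bound on the norm, and Section~\ref{sec:lower} gives the matching lower bounds. Together they prove Theorem~\ref{thm:main}. Section~\ref{sec:several} considers more than one unknown block, and Section~\ref{sec:discussion} discusses consequences for computation.

\paragraph{Notation.} The field $\field$ is $\mathbb{R}$ or $\mathbb{C}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. A \emph{contraction} is a matrix of norm at most one. The inequality $\rank_\eps H\le r$ holds exactly when $H$ is within $\eps$ of a matrix of rank at most $r$, and exactly when $|Hv|\le\eps|v|$ on a subspace of codimension at most $r$. The submatrix of $G$ with rows $\set{I}$ and columns $\set{J}$ is $G(\set{I},\set{J})$.

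We fill \eqref{eq:array} with zeros above the diagonal and write the resulting matrix as
\begin{equation*}
  A(X)=\twobytwo{B}{C}{X}{D}.
\end{equation*}
A subscript $k$ means that, of the rows and columns of $C$, we keep only block rows $k,\ldots,n-1$ and block columns $2,\ldots,k$. This agrees with \eqref{eq:blocks}, and $B=B_1$, $D=D_n$.

\section{Completions of Bounded Norm}\label{sec:bounded}

We start with an exact statement about an unknown contraction.

\begin{lemma}[Contraction Lemma]\label{lem:contraction}
  Let $G$ be a matrix with row sets $\set{I}_1\supseteq\cdots\supseteq\set{I}_n$ and column sets $\set{J}_1\subseteq\cdots\subseteq\set{J}_n$. Let $S$ have as many rows as $G$, and let $T$ have as many columns as $G$. Among all contractions $\Theta$, there is one that minimizes
  \begin{equation*}
    \rank\,(G+S\Theta T)(\set{I}_k,\set{J}_k)
  \end{equation*}
  for every $k$ simultaneously.
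\end{lemma}

\begin{proof}
  Define the subspaces
  \begin{equation*}
    \set{M}_k=\{(Tv,w) : v \text{ is supported on } \set{J}_k \text{ and } Gv+Sw \text{ vanishes on } \set{I}_k\}.
  \end{equation*}
  They increase with $k$. The map $v\mapsto(Tv,\Theta Tv)$ sends the kernel of $(G+S\Theta T)(\set{I}_k,\set{J}_k)$ onto the intersection of $\set{M}_k$ with the graph of $\Theta$. The kernel of this map consists of the vectors $v$ supported on $\set{J}_k$ for which $Tv=0$ and $Gv$ vanishes on $\set{I}_k$, so it does not depend on $\Theta$. It therefore suffices to maximize the dimensions of all $n$ intersections.

  Call a space of pairs $(x,w)$ \emph{nonnegative} if the form $|x|^2-|w|^2$ is nonnegative on it. Diagonalize this form on $\set{M}_k$ to obtain a decomposition $\set{M}_k^+\oplus\set{M}_k^0\oplus\set{M}_k^-$ into positive, null, and negative parts, and put $\mu_k=\dim\set{M}_k^++\dim\set{M}_k^0$. The graph of a contraction is nonnegative, so it meets $\set{M}_k^-$ trivially and meets $\set{M}_k$ in dimension at most $\mu_k$.

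  Every nonnegative subspace of $\set{M}_k$ extends to one of dimension $\mu_k$. Indeed, adding $\set{M}_k^0$ keeps it nonnegative. Modulo $\set{M}_k^0$, it is then the graph of a map from a subspace of $\set{M}_k^+$ to $\set{M}_k^-$ that is contractive in the norms defined by the form. We extend this map by zero on the orthogonal complement of its domain.

  We can thus choose nonnegative subspaces $\set{N}_1\subseteq\cdots\subseteq\set{N}_n$, one after another, with $\set{N}_k\subseteq\set{M}_k$ and $\dim\set{N}_k=\mu_k$. The last is the graph of a contraction defined on a subspace. Its extension by zero is the required $\Theta$.
\end{proof}

With $S=T=\sqrt{\tau}\,I$ (identity matrices of the appropriate sizes), this is Hankel-norm approximation \cite{DV93}:
\begin{equation}\label{eq:hankelnorm}
  \text{some $F$ with $\|F\|\le\tau$ satisfies } \rank\,(G+F)(\set{I}_k,\set{J}_k)=\rank_\tau G(\set{I}_k,\set{J}_k) \text{ for all } k.
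\end{equation}
Our problem has two unknowns, a small error and a corner. We place both in one contraction. The square root comes from the cross terms between them.

\begin{theorem}\label{thm:bounded}
  Let $\eps\ge0$ and $K>0$, and put $\tau=\eps+\sqrt{\eps(K+\eps)}$. There is an $X$ with $\|X\|\le K$ such that
  \begin{equation*}
    \rank_\tau H_k(X)\le\min_{\|Y\|\le K}\rank_\eps H_k(Y)\qquad\text{for every } k.
  \end{equation*}
\end{theorem}

\begin{proof}
  Write $A(X)=A(0)+PXQ$, where $P$ consists of columns of an identity matrix and $Q$ of rows of one. Apply Lemma~\ref{lem:contraction} to the Hankel blocks of $G=A(0)$, with
  \begin{equation*}
    S=\onebytwo{\sqrt{\eps}\,I}{\sqrt{K}\,P},\qquad T=\twobyone{\sqrt{\eps}\,I}{\sqrt{K}\,Q}.
  \end{equation*}
  A block diagonal contraction $\diag(\Theta_1,\Theta_2)$ produces the matrix $A(K\Theta_2)+\eps\Theta_1$. Hence, for the simultaneous minimizer $\Theta$, the $k$th block of $A(0)+S\Theta T$ has rank at most $\min_{\|Y\|\le K}\rank_\eps H_k(Y)$.

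  Partition $S\Theta T$ like $A$, with blocks $F_B$, $F_C$, $F_X$, and $F_D$. Since $SS^*=\diag(\eps I,(K+\eps)I)$ and $T^*T=\diag((K+\eps)I,\eps I)$, we have
  \begin{equation*}
    \|F_C\|\le\eps,\qquad \|F_B\|,\|F_D\|\le\sqrt{\eps(K+\eps)},\qquad \|F_X\|\le K+\eps.
  \end{equation*}
  Put $X=KF_X/(K+\eps)$. Then $\|X\|\le K$ and $\|F_X-X\|\le\eps$, so
  \begin{equation*}
    A(0)+S\Theta T-A(X)=\twobytwo{F_B}{0}{0}{F_D}+\twobytwo{0}{F_C}{F_X-X}{0}
  \end{equation*}
  has norm at most $\tau$.
\end{proof}

For $\eps=0$, the theorem says that every ball $\|X\|\le K$ contains a simultaneous minimizer of the exact ranks over that ball. Taking $K$ large recovers the existence theorem of \cite{EGC21} over $\mathbb{R}$ and $\mathbb{C}$.

\section{Solution of the Unconstrained Problem}\label{sec:general}

Example \eqref{eq:border} shows that an optimal corner can have norm about $M^2/\eps$. For that value of $K$, the tolerance in Theorem~\ref{thm:bounded} is about $M$, which is useless. We shall instead look for a corner of the form $X_0-Z^{-1}$ with $X_0$ and $Z$ bounded. Only corners that are well separated from the shift $X_0$ have this form, so $X_0$ has to satisfy one separation condition for each block. The next lemma reduces these $n$ conditions to two.

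\begin{lemma}[Shift Lemma]\label{lem:shift}
  For any array \eqref{eq:array} with an $N\times N$ corner, there are a matrix $X_0$ with $\|X_0\|\le2$ and an index $\ell\in\{0,\ldots,n\}$ such that
  \begin{align}
    |B_ku+C_kv|^2+|X_0u+D_kv|^2+|v|^2&\ge |u|^2/64 &&\text{for all $u,v$, if } k\le\ell, \label{eq:left}\\
    |D_k^*z+C_k^*y|^2+|X_0^*z+B_k^*y|^2+|y|^2&\ge |z|^2/64 &&\text{for all $y,z$, if } k>\ell. \label{eq:right}
  \end{align}
\end{lemma}

\begin{proof}
  Define positive semidefinite Hermitian forms on $\field^N\oplus\field^N$ by
  \begin{align*}
    f_k(u,x)&=\min_v\ \bigl(|B_ku+C_kv|^2+|x+D_kv|^2+|v|^2\bigr),\\
    g_k(z,x')&=\min_y\ \bigl(|D_k^*z+C_k^*y|^2+|x'+B_k^*y|^2+|y|^2\bigr).
  \end{align*}
  Passing from $k$ to $k+1$ deletes a block row and adds a block column. Extending $v$ or $y$ by zero therefore shows that $f_{k+1}\le f_k$ and $g_k\le g_{k+1}$.

  Put $\delta=2/5$. Let $\set{V}_k$ and $\set{W}_k$ be spanned by the eigenvectors of $f_k$ and $g_k$, respectively, with eigenvalue at most $\delta^2$. We claim that
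  \begin{equation}\label{eq:dims}
    \dim\set{V}_k+\dim\set{W}_k\le 2N.
  \end{equation}
  Take unit vectors $(u,x)\in\set{V}_k$ and $(z,x')\in\set{W}_k$, and let $v$ and $y$ attain the two minima. Then
  \begin{equation*}
    \langle x,z\rangle-\langle u,x'\rangle
    =\langle x+D_kv,z\rangle-\langle u,x'+B_k^*y\rangle+\langle B_ku+C_kv,y\rangle-\langle v,D_k^*z+C_k^*y\rangle.
  \end{equation*}
  The first two terms on the right have modulus at most $\delta$ each. By Cauchy--Schwarz, the last two together have modulus at most $\delta^2$. The left side thus has modulus at most $2\delta+\delta^2<1$. If \eqref{eq:dims} failed, we could choose the vectors with $(z,x')=(x,-u)$, and the left side would equal $1$. This proves the claim.

  Let $\ell$ be the largest $k$ with $\dim\set{V}_k\le N$, or $0$ if there is none. If $\ell<n$, then $\dim\set{W}_{\ell+1}<N$ by \eqref{eq:dims}. So $f_\ell$ and $g_{\ell+1}$, when they are defined, each have at least $N$ eigenvalues above $\delta^2$. By monotonicity, there are $N\times2N$ matrices $\onebytwo{P}{Q}$ and $\onebytwo{P'}{Q'}$ with orthonormal rows such that
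  \begin{equation*}
    f_k(u,x)\ge\delta^2|Pu+Qx|^2\quad(k\le\ell),\qquad g_k(z,x')\ge\delta^2|P'z+Q'x'|^2\quad(k>\ell).
  \end{equation*}
  As $\delta/3>1/8$, it remains to find $X_0$ with $\smin(P+QX_0)\ge1/3$ and $\smin(P'+Q'X_0^*)\ge1/3$.

  We use the following fact about $N\times N$ matrices $P_0,Q_0$ and numbers $\mu>0$, $0\le\rho\le1$:
  \begin{equation}\label{eq:polar}
    \text{if } \sigma_N\onebytwo{P_0}{Q_0}\ge\mu, \text{ then } \smin(P_0+Q_0Y)\ge\mu\rho \text{ for some $Y$ with } \|Y\|\le\rho.
  \end{equation}
  After multiplying on the left by $(P_0P_0^*+Q_0Q_0^*)^{-1/2}$, we may assume that the rows are orthonormal and $\mu=1$. Take polar decompositions $P_0=P_+U$ and $Q_0=Q_+V$ with $U,V$ unitary, so that $P_+^2+Q_+^2=I$. For $Y=\rho V^*U$ we get $P_0+Q_0Y=(P_++\rho Q_+)U$, and $P_++\rho Q_+\succeq\rho(P_+^2+Q_+^2)=\rho I$. This proves \eqref{eq:polar}.

  By \eqref{eq:polar}, there is a contraction $X_1$ with $\smin(P+QX_1)\ge1$. The matrix
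  \begin{equation*}
    \onebytwo{P'+Q'X_1^*}{Q'}=\onebytwo{P'}{Q'}\twobytwo{I}{0}{X_1^*}{I}
  \end{equation*}
  has $\sigma_N\ge1/2$. A second use of \eqref{eq:polar} gives $X_2$ with $\|X_2\|\le2/3$ and $\smin(P'+Q'(X_1+X_2)^*)\ge1/3$. Since also $\smin(P+Q(X_1+X_2))\ge1-2/3$, we may take $X_0=X_1+X_2$.
\end{proof}

Bordering the array turns $Z$ into an ordinary block, to which the contraction lemma applies.

\begin{construction}[Simultaneous minimal numerical rank completion]\label{cons:main}
  Under the hypotheses of Theorem~\ref{thm:main}, put $s=\sqrt{\eps M}$ and $\zeta=\sqrt{\eps/M}$. If $\zeta>1/80$, output $X=0$. Otherwise proceed as follows.
  \begin{enumerate}
  \item Append zero columns to $B$ or zero rows to $D$ until the corner is square, say $N\times N$. Rescale:
    \begin{equation*}
      b=B/s,\qquad c=C/\eps,\qquad d=D/s.
    \end{equation*}
  \item Let $X_0$ be given by the shift lemma for the array with blocks $b,c,d$.
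  \item \label{step:border} Consider the matrices
    \begin{equation*}
      G=\begin{bmatrix} L & b & c+E \\ I & X_0 & d \\ Z & I & R\end{bmatrix}
      \qquad\text{for which}\qquad
      \Theta=\twobytwo{L/20}{E/2}{Z/200}{R/20}
      \quad\text{is a contraction.}
    \end{equation*}
    Let $G_k$ keep the two bottom block rows, the two left block columns, and the rows and columns of $c_k$. Using the contraction lemma, choose $\Theta$ to minimize the ranks of all the $G_k$.
  \item Take a polar decomposition $Z=UZ_+$ with $U$ unitary, and put
    \begin{equation*}
      Z'=(I+\zeta UX_0)^{-1}(Z+\zeta U),\qquad X=M\bigl(X_0-(Z')^{-1}\bigr).
    \end{equation*}
    Output $X$ with the appended rows or columns removed.
  \end{enumerate}
\end{construction}

In step~\ref{step:border}, the unknown part of $G$ equals $S\Theta T$ with
\begin{equation*}
  S=\begin{bmatrix} I&0\\0&0\\0&10I\end{bmatrix},\qquad T=\begin{bmatrix}20I&0&0\\0&0&2I\end{bmatrix},
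\end{equation*}
so the contraction lemma does apply. We now prove the first assertion of Theorem~\ref{thm:main} in a sharper form. Put
\begin{equation}\label{eq:rk}
  r_k=\max\left\{\rank_\eps\onebytwo{B_k}{C_k},\ \rank_\eps\twobyone{C_k}{D_k}\right\}.
\end{equation}
Passing to a submatrix cannot increase the numerical rank, so $r_k\le\rank_\eps H_k(Y)$ for every $Y$.

\begin{theorem}\label{thm:refined}
  The output of Construction~\ref{cons:main} satisfies $\rank_{100\sqrt{\eps M}}H_k(X)\le r_k$ for every $k$, and $\|X\|\le2M\sqrt{M/\eps}$.
\end{theorem}

\begin{proof}
  Note that $\eps=\zeta s$ and $s=\zeta M$. Suppose first that $\zeta>1/80$. Replacing $D_k$ by zero changes $H_k(0)$ by at most $M$, so $H_k(0)$ is within $\eps+M\le81s$ of a matrix of rank at most $r_k$. Now assume $\zeta\le1/80$. Appending zeros changes neither the norms of $B,D$ nor the numbers $r_k$, and the conclusion passes to submatrices, so we may take the corner to be square. We have $\|b\|,\|d\|\le1/\zeta$.

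  We first show that the matrix chosen in step~\ref{step:border} satisfies
  \begin{equation}\label{eq:borderrank}
    \rank G_k\le N+r_k\qquad\text{for every }k.
  \end{equation}
  Since $\Theta$ is a simultaneous minimizer, it is enough to achieve this bound for each $k$ with a contraction that depends on $k$.

  Let $\ell$ be the index from the shift lemma, and suppose that $k\le\ell$. For a pair $(u,v)$, write
  \begin{equation*}
    y=b_ku+c_kv=\frac1\eps\onebytwo{B_k}{C_k}\twobyone{\zeta u}{v},\qquad w=-(X_0u+d_kv).
  \end{equation*}
  By \eqref{eq:rk}, there is a subspace $\set{K}$ of pairs, of codimension at most $r_k$, on which
  \begin{equation*}
    |y|^2\le\zeta^2|u|^2+|v|^2.
  \end{equation*}
  On this subspace, \eqref{eq:left} gives
  \begin{equation*}
    |u|^2/64\le\zeta^2|u|^2+2|v|^2+|w|^2.
  \end{equation*}
  Add the two inequalities and use $1/64-2\zeta^2\ge1/100$ to obtain
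  \begin{equation*}
    |y|^2+|u/10|^2\le|w|^2+3|v|^2\le|20w|^2+|2v|^2.
  \end{equation*}
  Hence $(20w,2v)\mapsto-(y,u/10)$, for $(u,v)\in\set{K}$, is a well-defined contraction on a subspace. Extend it by zero, and pad it with zero rows and columns, to obtain $\Theta$. For this choice,
  \begin{equation*}
    L_kw+E_kv=-y,\qquad Zw+R_kv=-u,
  \end{equation*}
  so $G_k$ annihilates $(w,u,v)$ whenever $(u,v)\in\set{K}$. These triples form a subspace of codimension at most $N+r_k$, as required.

  For $k>\ell$, take the adjoint of $G$ and reverse the order of its block rows and of its block columns. The result is
  \begin{equation*}
    \begin{bmatrix} R^* & d^* & c^*+E^* \\ I & X_0^* & b^* \\ Z^* & I & L^*\end{bmatrix}.
  \end{equation*}
  It has the same form as $G$ and is subject to the same norm constraint. The preceding argument applies to it, with \eqref{eq:right} in place of \eqref{eq:left} and the second matrix in \eqref{eq:rk} in place of the first. This proves \eqref{eq:borderrank}.

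  We now eliminate the border. We shall add only multiples of the two bottom block rows and the two left block columns. These belong to every $G_k$, so all the ranks in \eqref{eq:borderrank} are preserved. First add $\zeta U$ times the middle row to the bottom row, and multiply the bottom row by $(I+\zeta UX_0)^{-1}$. That row becomes $\begin{bmatrix}Z'&I&R'\end{bmatrix}$, where $R'=(I+\zeta UX_0)^{-1}(R+\zeta Ud)$. Since $Z+\zeta U=U(Z_++\zeta I)$ and $\|X_0\|\le2$, the matrix $Z'$ is invertible, and
  \begin{equation}\label{eq:sizes}
    \|(Z')^{-1}\|\le\frac{1+2\zeta}{\zeta},\qquad \|R'\|\le\frac{21}{1-2\zeta}\le22.
  \end{equation}
  Next subtract $L$ times the middle row from the top row, and then subtract the middle column times $R'$ from the right column. This gives
  \begin{equation*}
    \begin{bmatrix} 0 & \hat b & \hat c \\ I & X_0 & \hat d \\ Z' & I & 0\end{bmatrix},
    \qquad
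    \begin{aligned}
      \hat b&=b-LX_0,\\
      \hat c&=c+E-Ld-bR'+LX_0R',\\
      \hat d&=d-X_0R'.
    \end{aligned}
  \end{equation*}
  Taking the Schur complement of $Z'$ lowers each rank by $N$. Therefore
  \begin{equation*}
    \rank\twobytwo{\hat b_k}{\hat c_k}{X/M}{\hat d_k}\le r_k.
  \end{equation*}
  Multiply this matrix by $\eps$, and divide its first block column and its last block row by $\zeta$. We conclude that the $k$th Hankel block of
  \begin{equation*}
    \hat A=\twobytwo{s\hat b}{\eps\hat c}{X}{s\hat d}
  \end{equation*}
  has rank at most $r_k$.

  Finally, $\|L\|\le20$, $\|E\|\le2$, and \eqref{eq:sizes} give
  \begin{equation*}
    \|s\hat b-B\|\le40s,\qquad \|s\hat d-D\|\le44s,\qquad
    \|\eps\hat c-C\|\le\eps\Bigl(2+\frac{42}{\zeta}+880\Bigr)\le54s.
  \end{equation*}
  The first two blocks share no rows or columns, so $\|\hat A-A(X)\|\le44s+54s<100s$. Also, $\|X\|\le M(4+1/\zeta)\le2M/\zeta$ by \eqref{eq:sizes}.
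\end{proof}

The bound on $\|X\|$ has the right order as $\eps/M\to0$. The matrix \eqref{eq:border} has $\sigma_2\ge M^2/(|x|+M)$, so its $\tau$-rank is one only if $|x|\ge M^2/\tau-M$.

\section{Optimality of the Square Root}\label{sec:lower}

A tolerance proportional to $\eps$ is always available at twice the rank. Approximating $\onebytwo{B_k}{C_k}$ and $D_k$ separately gives
\begin{equation}\label{eq:double}
  \rank_{2\eps}H_k(0)\le2r_k.
\end{equation}
One family of examples shows that neither the square root nor this factor of two can be improved. Fix $0<h\le1/4$ and invertible $N\times N$ matrices $Y_1,\ldots,Y_q$ with $\|Y_j^{-1}\|\le1$. Let $n=q+2$, let all blocks be $N\times N$, and set
\begin{equation}\label{eq:family}
  A_{(j+1)1}=h^{j-1}I,\qquad A_{n(j+1)}=h^{q-j}I,\qquad A_{(j+1)(j+1)}=h^{q-1}Y_j^{-1}\qquad(1\le j\le q).
\end{equation}
All other known blocks are zero. We may take $M=(1-h^2)^{-1/2}$. For $q=2$, $Y_1=I$, and $Y_2=-I$, the array is
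\begin{equation}\label{eq:four}
  \begin{bmatrix} 0 \\ I & hI \\ hI & 0 & -hI \\ X & hI & I & 0\end{bmatrix}.
\end{equation}

\begin{theorem}\label{thm:lower}
  Let $N\ge1$.
  \begin{enumerate}[label=(\Roman*)]
  \item \label{item:half} Each Hankel block of \eqref{eq:four} has a completion with $\|X\|\le1$ whose $h^2$-rank is at most $N$. For every $X$, however, $H_2(X)$ or $H_3(X)$ has $(h/5)$-rank at least $3N/2$. If $N=1$, one of them has $\sigma_2\ge h/\sqrt{1+2h^2}$.
  \item \label{item:two} There are $q$, $Y_1,\ldots,Y_q$, and $\gamma>0$ such that the following holds for all $0<h\le1/4$. Each Hankel block of \eqref{eq:family} has a completion whose $2h^q$-rank is at most $N$, but every $X$ leaves some block with $\sigma_{2N}\ge\gamma h^{q-1}$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The blocks $H_1$ and $H_n$ always have rank at most $N$. For $k=j+1$, replacing $C_k$ by $B_kY_j^{-1}D_k$ in $H_k(Y_j)$ gives a matrix of rank $N$. The top right block does not change. The block $a$ steps below it and $a'$ steps to its left changes by $h^{q-1+a+a'}Y_j^{-1}$. The whole change thus has norm at most
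  \begin{equation*}
    h^{q-1}\sqrt{(1-h^2)^{-2}-1}\le2h^q.
  \end{equation*}
  In \eqref{eq:four} only one block changes, and the norm is $h^2$. This proves the claims about individual completions.

  For the lower bounds, note that $H_{j+1}(X)$ contains the submatrix
  \begin{equation}\label{eq:sub}
    \twobytwo{h^{j-1}I}{0}{0}{I}J_j(X)\twobytwo{I}{0}{0}{h^{q-j}I},
    \qquad\text{where } J_j(X)=\twobytwo{I}{Y_j^{-1}}{X}{I}.
  \end{equation}
  Hence $\sigma_i(H_{j+1}(X))\ge h^{q-1}\sigma_i(J_j(X))$ for $i\le 2N$.

  Suppose that in \ref{item:half} both blocks have $(h/5)$-rank below $3N/2$. Then $|J_1(X)(u,v)|\le|(u,v)|/5$ on a subspace of dimension greater than $N/2$. On this subspace, $|u+v|$ and $|Xu+v|$ are at most $|(u,v)|/5$. It follows that $|(u,v)|\le2|u|$ and $|Xu-u|\le\frac45|u|$, and the vectors $u$ form a space of dimension greater than $N/2$. Likewise, $J_2(X)$ gives a space of dimension greater than $N/2$ on which $|Xu+u|\le\frac45|u|$. A nonzero $u$ in both spaces violates the triangle inequality.

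  If $N=1$, the two submatrices \eqref{eq:sub} have determinants $h(1-X)$ and $h(1+X)$. One of these has modulus at least $h\sqrt{1+|X|^2}$. Both submatrices have squared Frobenius norm $1+2h^2+|X|^2\le(1+2h^2)(1+|X|^2)$. Dividing the determinant by the Frobenius norm gives the bound on $\sigma_2$.

  For \ref{item:two}, let $\Gamma$ range over the $N$-dimensional subspaces of $\field^{2N}$. For an $N\times N$ matrix $Y$, put $\Gamma_Y=\{(u,-Yu)\}$ and
  \begin{equation*}
    \psi_Y(\Gamma)=\min_{|\xi|=1}\bigl(\dist(\xi,\Gamma)^2+\dist(\xi,\Gamma_Y)^2\bigr).
  \end{equation*}
  This is continuous in $\Gamma$. If $\Gamma=\ker\onebytwo{P}{Q}$ with $P,Q$ square, then $\psi_Y(\Gamma)>0$ exactly when $\det(P-QY)\ne0$. This polynomial in $Y$ is not identically zero by \eqref{eq:polar}, so it is nonzero at some point of the open set $\|Y^{-1}\|<1$. By compactness of the Grassmannian, there are $Y_1,\ldots,Y_q$ in that set and $\gamma>0$ with $\max_j\psi_{Y_j}(\Gamma)\ge\gamma^2$ for all $\Gamma$. The two block rows of $J_j(X)$ have kernels $\Gamma_{Y_j}$ and $\Gamma_X$, and each has $\sigma_N\ge1$. Thus $\sigma_{2N}(J_j(X))^2\ge\psi_{Y_j}(\Gamma_X)$, which is at least $\gamma^2$ for some $j$.
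\end{proof}

Take $N=1$ and $\eps=h^2\to0$ in part~\ref{item:half}. Since $M\to1$, this proves the last assertion of Theorem~\ref{thm:main}. With $K=1$, it also shows that the leading term $\sqrt{\eps K}$ in Theorem~\ref{thm:bounded} is sharp. Part~\ref{item:two} shows that at any tolerance $O(\eps)$ the factor two in \eqref{eq:double} is needed, however large the ranks are.

\section{Several Unknown Blocks}\label{sec:several}

The authors of \cite{EGC21} asked whether their theorem extends to more complicated patterns. With a bound on the competitors, a stable version holds for staircase patterns. Let $G$, $\set{I}_k$, and $\set{J}_k$ be as in Lemma~\ref{lem:contraction}. Give each row $i$ an integer label $\alpha_i$ and each column $j$ an integer label $\beta_j$, and call $\alpha_i+\beta_j$ the \emph{level} of position $(i,j)$. We say that the unknown positions form a \emph{staircase of height $m\ge1$} if the labels can be chosen so that all levels inside the blocks $\set{I}_k\times\set{J}_k$ are nonnegative and the unknown positions are those of level greater than $m$. We set the unknown entries of $G$ to zero.

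Any unknown rectangle is a staircase of height one, wherever its rows and columns lie. If only the diagonal and the first $m$ block subdiagonals of a triangular array are known, the unknown blocks form a staircase of height $m$, whatever the size of the array.

\begin{theorem}\label{thm:staircase}
  Suppose that the unknown positions form a staircase of height $m$. Let $0<\eps\le K$ and $\tau=8K(\eps/K)^{1/(m+1)}$. There is an $X$ supported on the unknown positions such that
  \begin{equation*}
    \rank_\tau(G+X)(\set{I}_k,\set{J}_k)\le\rank_\eps(G+Y)(\set{I}_k,\set{J}_k)
  \end{equation*}
  for every $k$ and every $Y$ supported on the unknown positions with $\|Y\|\le K$.
\end{theorem}

\begin{proof}
  Let $t=(\eps/K)^{1/(m+1)}$. If $t>1/2$, then $\eps+K\le\tau$ and $X=0$ works. Otherwise multiply each entry of level $l$ by $t^l$. This scales rows and columns, so it preserves the ranks of all submatrices. The entries of any one level form a direct sum of submatrices, so keeping only these entries does not increase the norm of a matrix.

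  Let $\rho_k$ be the least value of the right side. The $k$th block of $G$ can be brought to rank $\rho_k$ by adding the corresponding block of some $Y$ and an error of norm at most $\eps$. After scaling, this perturbation has norm at most
  \begin{equation*}
    K\sum_{l>m}t^l+\eps\sum_{l\ge0}t^l\le4\eps.
  \end{equation*}
  By \eqref{eq:hankelnorm}, one perturbation of norm at most $4\eps$ brings all the scaled blocks to ranks at most $\rho_k$. Undo the scaling, and let $X$ be the part of this perturbation on the unknown positions. In each block, the remaining part has norm at most $4\eps\sum_{l=0}^mt^{-l}\le8\eps t^{-m}=\tau$.
\end{proof}

Here the bound on the competitors cannot be replaced by a bound on the data, even for a rectangle. So Theorem~\ref{thm:main} depends on the fact that the whole unknown lies in every block.

\begin{proposition}\label{prop:ladder}
  For every $\eps>0$ there is a triangular array $G$ with $\|G\|\le4$, whose unknown positions form a staircase of height one, with the following property. Each Hankel block has a completion of $\eps$-rank at most one, but no common completion has $(1/100)$-rank at most one in all the blocks.
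\end{proposition}

\begin{proof}
  Let $n=3\nu+1$ with $\nu\ge1$, and let $p_1=q_1=1$. Let the pair $(p_{k+1}/p_k,\,q_{k+1}/q_k)$ be $(1/4,1/2)$ for $k\le\nu$ and $(1/2,1/4)$ for $k>\nu$. For $i\ge j$, define
  \begin{equation*}
    G_{ij}=\twobytwo{p_i/p_j}{\lambda_jp_i/q_j}{?}{q_i/q_j},\qquad
    \lambda_j=\begin{cases}1,&j\le\nu+1,\\0,&j>\nu+1.\end{cases}
  \end{equation*}
  The unknown rectangle is formed by the second rows of the block rows and the first columns of the block columns. The known entries have modulus at most $2^{j-i}$, so $\|G\|\le4$.

  Compare $G$ with the rank-one matrix whose blocks are $\twobyone{p_i}{q_i/\lambda}\onebytwo{1/p_j}{\lambda/q_j}$. For $k\le\nu+1$ and $\lambda=1$, it matches all known entries of the $k$th Hankel block. For $k>\nu+1$, the entries $\lambda_jp_i/q_j$ of that block form a matrix of norm at most $\frac43p_{\nu+1}/q_{\nu+1}=\frac43\,2^{-\nu}$, and a small $\lambda$ gives an error at most $2^{1-\nu}$. Choose $\nu$ so that this is at most $\eps$.

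  Suppose that a common completion has $(1/100)$-rank at most one in every block. By \eqref{eq:hankelnorm}, it is within $1/100$ of a matrix whose Hankel blocks have exact rank at most one. Let $u_k$ and $v_k$ be the two columns in its $k$th block column. On the rows of the $k$th Hankel block, $v_k=\phi_ku_k$ for a scalar $\phi_k$. The diagonal blocks show that $|\phi_1|\ge0.98$ and $|\phi_n|\le0.02$.

  On the rows of the next Hankel block, $u_k=au_{k+1}$ and $v_k=a'v_{k+1}$ for nonzero scalars $a,a'$, so $\phi_{k+1}=\phi_ka/a'$. The known entries in block row $k+1$ give
  \begin{equation*}
    \left|\frac{a}{a'}\right|\ge\frac{0.96}{1.01}\cdot\frac{0.99}{1.04}\cdot\frac{p_{k+1}/p_k}{q_{k+1}/q_k}\ge0.9\,\frac{p_{k+1}/p_k}{q_{k+1}/q_k}.
  \end{equation*}
  Multiplying over $k$ yields $|\phi_n|\ge0.9^{3\nu}2^{\nu}|\phi_1|\ge|\phi_1|$, a contradiction.
\end{proof}

\section{Discussion and Conclusions}\label{sec:discussion}

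Construction~\ref{cons:main} takes only the data, $\eps$, and $M$ as input, and it consists of $O(n)$ linear solves and eigenvalue or singular value decompositions. Its guarantee survives errors in the data. Suppose that each of the two known submatrices in \eqref{eq:rk} is perturbed by at most $\eps$, and run the construction on the perturbed array with tolerance $2\eps$ and a valid bound $M\ge2\eps$. The numbers \eqref{eq:rk} do not increase, and $H_k(X)$ changes by at most $2\eps$. For the true data, the output therefore has numerical ranks at most $r_k$ at tolerance $100\sqrt{2\eps M}+2\eps$. The size of $X$ is also compatible with this accuracy, since a relative error of $\eps/M$ in $X$ has norm at most $2\sqrt{\eps M}$. We have not analyzed rounding errors inside the construction, nor tried to optimize the constant $100$.

We can now return to the motivating application. Call a splitting $W=\Sigma+\Delta$ of an $(n+1)\times(n+1)$ block matrix a \emph{CSS form} if $\Delta$ is supported on the bottom left and top right blocks. Its \emph{ranks} are those of the $2n$ Hankel blocks of the strictly lower and upper triangular parts of $\Sigma$. As in \cite{EGC21}, the storage for $\Delta$ is not counted.

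\begin{corollary}\label{cor:css}
  Let $\|W\|\le M$ and $0<\eps\le M$. Some matrix within $200(1+\lceil\log_2n\rceil)\sqrt{\eps M}$ of $W$ has a CSS form each of whose ranks is at most the corresponding rank in every CSS form of every matrix within $\eps$ of $W$.
\end{corollary}

\begin{proof}
  Regard the strictly lower triangular part of $W$ as the array \eqref{eq:array}. The $k$th lower rank of any competitor is at least $r_k$. By Theorem~\ref{thm:refined} and \eqref{eq:hankelnorm}, there are $X$ and $F$ with $\|F\|\le100\sqrt{\eps M}$ such that the Hankel blocks of $A(X)+F$ have ranks at most $r_k$. Only the block lower triangular part of $F$ affects these blocks. Repeated halving splits that part into $1+\lceil\log_2n\rceil$ direct sums of submatrices of $F$, each of norm at most $\|F\|$. Put the difference between the corner of $W$ and $X$ into $\Delta$, and treat the upper triangular part in the same way.
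\end{proof}

Two questions remain open. We do not know the best tolerance when the ranks may be inflated by a factor in $[3/2,2)$; Theorems~\ref{thm:main} and~\ref{thm:lower} and the bound \eqref{eq:double} settle its order for every other factor $\ge1$. Nor do we know whether the exponent $1/(m+1)$ in Theorem~\ref{thm:staircase} is sharp for $m\ge2$.

\end{document}
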